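\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Mop}{\mathcal{M}}
\newcommand{\Neff}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\del}{\mathrm{d}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Surrogate gradient learning is ridge regression\\with the singular neural tangent kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
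\maketitle

\begin{abstract}
Networks of binary neurons are trained by backpropagating through a surrogate for the derivative of the sign function. Experiments indicate that the shape of the surrogate hardly matters, whereas its scale does. It has remained open which function such a network learns and how the surrogate should be chosen.

We answer both questions for deep sign networks in the neural tangent kernel (NTK) regime that are trained to fit noisy labels on a sphere of fixed dimension. A sufficiently steep surrogate affects the trained network, to leading order, through two numbers only. Its \emph{area} selects a kernel, a reweighting of the singular NTK of the sign function. Its \emph{height} selects a ridge parameter, although training is unregularized and interpolates the data. For the usual positive definite shapes we determine the test error of every square-integrable target up to constant factors. This gives a necessary and sufficient condition for consistency. It also shows that at depth $L$ on the $p$-sphere, surrogate gradient learning can attain the minimax rate for Sobolev smoothness $s$ if and only if $s\le p+2^{2-L}$. The optimal rates are attained by finite networks with the exact sign activation, polynomially many neurons, and polynomially many training steps.
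\end{abstract}

\section{Introduction}

Binary and spiking neurons have all-or-none outputs, so the gradient of the loss with respect to hidden weights carries no information. Surrogate gradient learning (SGL), also called straight-through estimation, keeps the discontinuous forward pass and uses a bump function in place of the missing derivative in the backward pass \citep{bengio,hubara,neftci}. The bump is a free choice. Simulations show that its shape has little effect on performance, while its scale can have a large one \citep{zenkevogels}.

\citet{eilers} made this choice accessible to the neural tangent kernel (NTK) theory of \citet{jacot}. They derived two kernels for networks with sign activation. The first is the limit of the ordinary NTK along increasingly steep sigmoids. It is infinite on the diagonal, its regression estimate vanishes away from the training points, and they could not show that its classifier is Bayes optimal. The second, the surrogate gradient NTK (SG-NTK), is finite, and they conjectured that it describes SGL in sign networks. They closed by asking which functions SGL learns and how the answer depends on the surrogate derivative.

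The answer involves both kernels. The off-diagonal entries of the SG-NTK are averages of the surrogate derivative. For a narrow bump they depend only on its area and reproduce the singular kernel. The diagonal entries evaluate the surrogate derivative at zero and depend only on its height. SGL therefore replaces the infinite diagonal of the singular kernel by a finite, adjustable one. We show that this diagonal acts as a ridge when the number of samples grows, and we determine the statistical consequences.

\subsection{Contribution}

We consider depth $L\ge3$, that is, at least two hidden layers, and $d$ noisy samples on the sphere $\mathcal S^p$ with $p\ge2$. The surrogate derivative has height $m$ and width $1/\beta$, and $a=2^{2-L}$.

\begin{itemize}[leftmargin=*]
\item For uniform inputs, $p\ge 4$, and steep surrogates, the interpolant learned by SGL equals an explicit ridge estimator, up to an error that is negligible compared with its test error (Theorem~\ref{thm:ridge}). This estimator depends only on the area and the height. The result includes the rectangular surrogate of the straight-through estimator, which is not a positive definite function.
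\item For the usual positive definite shapes, we prove matching upper and lower bounds on the expected test error (Theorem~\ref{thm:risk}). They hold for every target in $L^2$ and every input density bounded above and below, without logarithmic factors. SGL is consistent if and only if $\beta\gg d^{a/p}$ and $\min\{m,\beta\}^{L-1}\ll d$ (Corollary~\ref{cor:cons}).
\item We give a height and a steepness that attain the minimax rate $d^{-2s/(2s+p)}$ for every Sobolev smoothness $s\le p+a$. No choice attains it for larger $s$ (Theorem~\ref{thm:rates}).
\item We transfer these results from the kernel to finite sign networks of polynomial size, with all layers trained by discrete SGL steps (Theorem~\ref{thm:finite} and Corollary~\ref{cor:finite}).
\end{itemize}
All proofs are in the appendix.

\subsection{Related work}

\paragraph{Surrogate gradient learning.}
\citet{yin} and \citet{jeong} analyze two-layer models with a planted network and Gaussian inputs. \citet{ying} proves stability and generalization bounds for two-layer networks with a hinge loss. \citet{gygax} relate SGL to probabilistic models. The convergence theorem of \citet{eilers} during training needs a differentiable activation. \citet{eamaz1} derives a kernel description of three-layer networks with rounded weights and activations by counting threshold crossings. We also count crossings in Appendix~\ref{app:finite}. \citet{eamaz2} proves that deep rounded networks reach zero training loss. In both papers the backward pass treats the rounding of activations as the identity. To our knowledge, consistency, minimax rates, and the dependence of the test error on the surrogate have not been determined for deep sign networks.

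\paragraph{Interpolation of noisy data.}
In high dimension, the high-frequency part of a kernel acts as a ridge \citep{liang,bartlett,tsigler}. In fixed dimension, interpolation with Laplace, Sobolev, and ReLU kernels is inconsistent \citep{rakhlin,buchholz,haas}. Singular Nadaraya--Watson estimators can be consistent and rate optimal \citep{devroye,belkin}, and \citet{radha} obtain consistent classifiers of this type from infinitely deep networks.

The closest statistical result is due to \citet{haas}. They add a narrow spike to a Sobolev kernel and obtain the minimax rate up to a factor $\log^2d$. They realize such kernels in infinitely wide networks by adding oscillations to the activation function. Their spike is narrower than the smallest distance between samples, so the Gram matrix is close to that of ordinary ridge regression. Here the regularization comes from the backward pass of a standard algorithm. The limiting kernel is singular, and the exact consistency threshold requires us to treat clusters of samples inside the spike.

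\paragraph{Techniques.}
Our proofs adapt several known ideas: minorants for lower bounds on Gram matrices \citep{schaback95}, bumps at the nearest-neighbor scale \citep{rakhlin}, exchangeability arguments \citep{mourtada}, the doubling of approximation orders \citep{schaback18}, the trace identity of \citet{simon}, and spectral splitting \citep{tsigler}. \citet{bietti} derive the spectrum of a fixed kernel on the sphere from its endpoint behavior. We need, and prove, estimates that are uniform in the surrogate.

\section{Theoretical results}

\subsection{Notation and setting}

Fix $L\ge3$, $p\ge2$, and $\sigma_w,\sigma_b>0$. Inputs lie on the unit sphere $\mathcal S^p\subset\R^{n_0}$, where $n_0=p+1$. The network is
\[
h^{(1)}(x)=\frac{\sigma_w}{\sqrt{n_0}}W^{(1)}x+\sigma_bb^{(1)},\qquad
h^{(l+1)}(x)=\frac{\sigma_w}{\sqrt{n_l}}W^{(l+1)}\sign\big(h^{(l)}(x)\big)+\sigma_bb^{(l+1)},
\]
with $n_L=1$, $\sign(0)=1$, and independent standard Gaussian initial parameters $\theta_0$. The quasi-Jacobian $J^{(l)}(x;\theta)$ is the chain-rule expression for the Jacobian of $h^{(l)}(x;\theta)$ in $\theta$, with a surrogate $\tilde\sigma$ in place of the derivative of $\sign$. Given data $\X=(x_1,\dots,x_d)$ and $\Y=(y_1,\dots,y_d)$, SGL with squared loss is
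\begin{equation}\label{eq:sgl}
\theta_{t+1}=\theta_t+\eta\sum_{i=1}^dJ^{(L)}(x_i;\theta_t)^\top\big(y_i-f_t(x_i)\big),\qquad
f_t=h^{(L)}(\,\cdot\,;\theta_t)-h^{(L)}(\,\cdot\,;\theta_0).
\end{equation}
As in \citet{chizat}, the initial output is subtracted.

\begin{definition}[Height, area, and shape]
We write the surrogate derivative as
\[
\tilde\sigma(z)=m\,\phi(\beta z),\qquad \phi(0)=1,\qquad \textstyle\int\phi=2,
\]
with \emph{height} $m\ge1$ and \emph{steepness} $\beta\ge1$. Its \emph{area}, relative to the jump of the sign function, is $A=m/\beta$. The \emph{shape} $\phi$ is even, bounded, integrable, and Lipschitz apart from finitely many jumps, none of them at zero.

A shape is \emph{regular} if it is Lipschitz, its Fourier transform is nonnegative, and for some $\nu\in[1,2]$ the ratio $-\phi'(z)/z^{\nu-1}$ has a finite positive limit as $z\downarrow0$.
\end{definition}

The derivatives of the usual sigmoids, $e^{-\pi z^2/4}$, $\cosh^{-2}z$, and $(1+\pi^2z^2/4)^{-1}$, are regular with $\nu=2$. By P\'olya's criterion, the SuperSpike shape $(1+|z|)^{-2}$, the exponential $e^{-|z|}$, and the triangle $(1-|z|/2)_+$ are regular with $\nu=1$. The rectangle $\mathbf 1_{|z|\le1}$ is a shape but is not regular.

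\paragraph{The two kernels.}
The following formulas are from \citet[Sections D and E.2]{eilers}. Let
\[
\Sigma^{(1)}(x,x')=\frac{\sigma_w^2}{n_0}\langle x,x'\rangle+\sigma_b^2,\qquad
\Sigma^{(l+1)}=\frac{2\sigma_w^2}{\pi}\arcsin\rho_l+\sigma_b^2,
\]
where $q_l=\Sigma^{(l)}(x,x)$ and $\rho_l=\Sigma^{(l)}/q_l$. Put $s_l=\sqrt{q_l(1-\rho_l^2)}$ and $\kappa_l=\sigma_w^2\sqrt{2/(\pi q_l)}$. With $Z$ standard Gaussian, the SG-NTK is given by $I^{(1)}=\Sigma^{(1)}$ and $I^{(l+1)}=\Sigma^{(l+1)}+I^{(l)}\kappa_l\,\E\tilde\sigma(s_lZ)$. Thus
\begin{equation}\label{eq:I}
I:=I^{(L)}=\sum_{j=1}^LI_j,\qquad I_j=\Sigma^{(j)}\prod_{l=j}^{L-1}\kappa_l\,\E\tilde\sigma(s_lZ).
\end{equation}
For $x\neq x'$ we also define
\begin{equation}\label{eq:Theta}
\Theta_A=\sum_{j=1}^LA^{L-j}\,\Theta^{[j]},\qquad \Theta^{[j]}=\Sigma^{(j)}\prod_{l=j}^{L-1}\frac{\kappa_l\sqrt{2/\pi}}{s_l}.
\end{equation}
For $A=1$ this is the singular NTK of the sign function. It diverges like $|x-x'|^{-\alpha}$, where
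\[
a=2^{2-L},\qquad \alpha=2-a .
\]
The diagonal $D=I(x,x)$ depends on the surrogate only through its height. We define the \emph{ridge}
\begin{equation}\label{eq:lambda}
\lambda=\frac{D-q_L}{d}=\frac1d\sum_{j=1}^{L-1}q_j\,m^{L-j}\prod_{l=j}^{L-1}\kappa_l .
\end{equation}

\paragraph{Data and test error.}
The pairs $(x_i,y_i)$ are independent and identically distributed. The inputs have a density $\varrho$, bounded above and away from zero, with respect to the uniform probability measure $\del x$. The labels are $y_i=f^*(x_i)+\varepsilon_i$ with $f^*\in L^2$, $\E[\varepsilon_i\mid x_i]=0$, and $\E[\varepsilon_i^2\mid x_i]=\tau^2>0$. We study
\[
\hat f=I(\,\cdot\,,\X)K^{-1}\Y,\qquad K=I(\X,\X),\qquad R_d=\E\|\hat f-f^*\|^2 .
\]
Theorem~\ref{thm:finite} shows that $\hat f$ is the function that \eqref{eq:sgl} learns.

\paragraph{Notation.}
For functions, $\|\cdot\|$ is the norm of $L^2(\del x)$. For matrices and operators it is the operator norm, and $\|\cdot\|_F$ is the Frobenius or Hilbert--Schmidt norm. The Euclidean norm is $|\cdot|$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $p,L,\sigma_w,\sigma_b,\phi$ and the bounds on $\varrho$. In particular $d\lambda\asymp D\asymp m^{L-1}$. We write $\bar k=k+1$. The Sobolev norm is $\|f\|_{H^s}^2=\sum_k\bar k^{2s}\|f_k\|^2$, where $f_k$ is the component of $f$ in the spherical harmonics of degree $k$.

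\subsection{The surrogate derivative acts through its area and its height}

Since $\alpha<p$, the kernel $\Theta_A$ defines a bounded operator on $L^2$. It is positive, and it is Hilbert--Schmidt for $p\ge4$ (Lemma~\ref{lem:spec}). Let $F=\Theta_A(\Theta_A+\lambda)^{-1}$, and let $F(x,x')$ be its kernel. Ridge regression with kernel $\Theta_A$ and ridge $\lambda$, in equivalent-kernel form \citep{silverman}, is
\[
\tilde f=Ff^*+\frac1d\sum_{i=1}^d\varepsilon_iF(\,\cdot\,,x_i).
\]
Its error, averaged over the label noise, equals
\[
\tilde R_d=\big\|\lambda(\Theta_A+\lambda)^{-1}f^*\big\|^2+\frac{\tau^2}{d}\tr F^2 .
\]
Neither $\tilde f$ nor $\tilde R_d$ depends on the shape $\phi$.

\begin{theorem}[SGL is ridge regression; proof in Appendix~\ref{app:ridge}]\label{thm:ridge}
Let $p\ge4$, let the inputs be uniform, and let $\phi$ be any shape. Let $m$ and $\beta$ depend on $d$ so that $\min\{m,\beta\}^{L-1}=o(d)$ and $\beta\ge d^{\xi}$ for some fixed
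\[
\xi>\xi_0:=\max\Big\{\frac{2\alpha}{p(L-1)},\ \frac1{L-1+p-\alpha}\Big\}.
\]
Then $K\succeq\frac12d\lambda\,\Id$ with probability tending to one, and in probability
\[
\frac{\E[\|\hat f-\tilde f\|^2\mid\X]}{\tilde R_d}\to0,\qquad
\frac{\E[\|\hat f-f^*\|^2\mid\X]}{\tilde R_d}\to1 .
\]
\end{theorem}

Two surrogates of equal height and area therefore produce functions that are much closer to each other than either is to the target. Since $\xi_0<1/(L-1)$, the theorem covers, at every depth, a range of steepnesses for both common normalizations, unit area ($m=\beta$) and unit height ($m=1$).

\begin{remark}[The two normalizations]
With unit area, the kernel is exactly the singular NTK and the ridge is of order $\beta^{L-1}/d$. Letting $\beta\to\infty$ at fixed $d$ sends the ridge to infinity. This gives the same degenerate regression estimate that \citet{eilers} found for steep sigmoids. With unit height, letting $\beta\to\infty$ leaves the ridge unchanged and turns the kernel into $\Sigma^{(L)}$. Away from the training points, the result is Gaussian process regression with noise variance $D-q_L$. Training only the last layer gives the same kernel with noise variance zero.
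\end{remark}

\subsection{Test error, consistency, and optimal rates}

For regular shapes we can describe the test error down to the smallest steepness at which it can tend to zero. Let $\T$ be the integral operator of $I$ on $L^2$, and let
\[
\Neff=\tr\big[\T^2(\T+\lambda)^{-2}\big].
\]
Lemma~\ref{lem:spec} gives all eigenvalues of $\T$ up to constants, uniformly in $m$ and $\beta$.

\begin{theorem}[Test error; proof in Appendix~\ref{app:risk}]\label{thm:risk}
Let $\phi$ be regular. Then $K$ is almost surely positive definite, and there is a constant $C_0$ such that the following holds for all $d,m,\beta\ge1$ and all $f^*\in L^2$.
\begin{enumerate}[label=(\roman*)]
\item If $\beta\ge C_0d^{a/p}$, then
\[
R_d\asymp\big\|\lambda(\T+\lambda)^{-1}f^*\big\|^2+\frac{\tau^2}{d}\Neff .
\]
\item In all cases, $R_d\gtrsim\tau^2\min\{1,d\beta^{-p/a}\}$.
\end{enumerate}
\end{theorem}

The proof rests on a deterministic inequality (Lemma~\ref{lem:screen}). For every configuration of distinct points, however clustered,
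\[
K^{-1}\preceq C\,\diag(K^{-1}),
\]
where $C$ does not depend on the points, their number, the height, or the steepness. Combined with the leave-one-out formula, it controls the test error without any concentration argument.

\begin{corollary}[Consistency]\label{cor:cons}
Let $\phi$ be regular, let $f^*\ne0$, and let $m,\beta$ depend on $d$. Then $R_d\to0$ if and only if
\begin{equation}\label{eq:window}
\frac{\beta}{d^{a/p}}\to\infty\qquad\text{and}\qquad\frac{\min\{m,\beta\}^{L-1}}{d}\to0 .
\end{equation}
\end{corollary}

A fixed surrogate is thus never consistent on noisy data. A surrogate of unit height only has to be steep enough. A surrogate of unit area has to lie in the window $d^{a/p}\ll\beta\ll d^{1/(L-1)}$.

Our upper bounds use only $\E[\varepsilon_i^2\mid x_i]\le\tau^2$, so they apply to labels in $\{-1,1\}$. The excess misclassification probability of $\sign\hat f$ is at most $\int|\hat f-f^*|\varrho\,\del x$. Under \eqref{eq:window}, the error of this interpolating classifier therefore converges to the Bayes error, whatever the conditional law of the labels.

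The minimax rate over a ball of $H^s$ with Gaussian noise is $d^{-2s/(2s+p)}$ \citep{stone}. The next theorem identifies the classes on which SGL attains it.

\begin{theorem}[The functions that SGL learns optimally]\label{thm:rates}
Let $\phi$ be regular and put $s_*=p+2^{2-L}$.
\begin{enumerate}[label=(\roman*)]
\item Let $0<s\le s_*$ and choose
\[
\beta=d^{\frac{2s+a}{2s+p}},\qquad m^{L-1}=\max\Big\{1,\ d^{\frac{2s-a}{2s+p}}\Big\}.
\]
Then $R_d\lesssim(\|f^*\|_{H^s}^2+\tau^2)\,d^{-2s/(2s+p)}$ for all $f^*\in H^s$ and all $d\ge d_0(s)$. If $2s\ge a$, the same holds for every larger $\beta$.
\item For every $f^*\in L^2$ and all $d,m,\beta\ge1$,
\[
R_d\gtrsim\min\{\|f^*\|^2,\tau^2\}\,d^{-2s_*/(2s_*+p)} .
\]
\end{enumerate}
Hence some choice of height and steepness attains the minimax rate over $H^s$ if and only if $s\le s_*$.
\end{theorem}

\subsection{Networks of finite width}

The next theorem concerns the discontinuous network itself. It confirms the conjecture of \citet{eilers} that the SG-NTK describes sign networks, for the centered discrete-time dynamics \eqref{eq:sgl} and along suitable widths. In their terminology this is a weak infinite-width limit. Here all widths are polynomially bounded.

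\begin{theorem}[Finite sign networks; proof in Appendix~\ref{app:finite}]\label{thm:finite}
Let $\phi$ be any shape. There is a constant $C$ such that for every integer $M\ge C$ there are widths $n_1,\dots,n_{L-1}\le M^C$ with the following property. Suppose that $d,m,\beta,|\Y|\le M$ and $K\succeq\Id/M$. Run \eqref{eq:sgl} with $\eta=M^{-L-1}$ for $T=M^{L+3}$ steps. Then, with probability at least $1-1/M$ over the initialization,
\[
\max_{i\le d}|f_T(x_i)-y_i|\le\frac1M\qquad\text{and}\qquad\|f_T-\hat f\|\le\frac1M .
\]
\end{theorem}

\begin{corollary}\label{cor:finite}
In the setting of Theorem~\ref{thm:rates}(i), there are widths and a number of steps $T$, both polynomial in $d$, such that the trained sign network fits every noisy label to within $d^{-2}$ with probability tending to one, and
\[
\|f_T-f^*\|^2=O_{\Prob}\big(d^{-2s/(2s+p)}\big).
\]
If $p\ge4$, the inputs are uniform, and $2s\ge a$, the same holds for every shape, including the rectangle, with the same $m$ and with $\beta=d$.
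\end{corollary}

\section{Conclusion}

In a wide sign network, choosing a steep surrogate derivative amounts to choosing a statistical estimator. The area sets the weights of the layers in the singular NTK, the height sets the ridge, and the shape has no effect at leading order. With a suitable height and steepness, unregularized SGL interpolates noisy data and is minimax optimal up to the smoothness $p+2^{2-L}$, and no further.

These results are limited to the NTK regime, to real-valued weights, to inputs on a sphere, and to fixed depth and dimension. Our widths decrease from layer to layer, and the degree of the polynomial bounding them grows quickly with depth. The optimal surrogate depends on the smoothness of the target. We do not claim that the exponent $\xi_0$ is sharp, and the exact consistency criterion is proved only for regular shapes. It remains open whether a similar reduction to two numbers holds when features are learned or when neurons have temporal dynamics.

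\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{The SG-NTK on the sphere}

\subsection{Zonal kernels}

We use the following standard facts \citep{daixu}. The spherical harmonics of degree $k$ form a space of dimension $N_k\asymp\bar k^{p-1}$. The squares of the elements of an orthonormal basis of this space sum to $N_k$ at every point. An integrable zonal kernel $g(u)$, where $u=\langle x,x'\rangle$, acts on this space as multiplication by
\[
\mu_k[g]=\int g(u)P_k(u)\,\del x' .
\]
Here $P_k$ is a polynomial of degree $k$ with $|P_k|\le P_k(1)=1$ on $[-1,1]$. A continuous zonal kernel is positive semidefinite if and only if all $\mu_k[g]\ge0$, and then its expansion converges uniformly. We abbreviate $\mu_k=\mu_k[I]$.

In this appendix we put $t=\rho_1=1-b_0(1-u)$, where $b_0=\sigma_w^2/(n_0q_1)\in(0,1)$.

\begin{lemma}\label{lem:zonal}
(i) Let $0<r\le1$ and $|g^{(i)}(u)|\lesssim r^{-2i}e^{-c(1-u)/r^2}$ for $0\le i\le2p$. Then $|\mu_k[g]|\lesssim r^p(1+kr)^{-2p}$.

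(ii) For $n\ge1$ we have $0\le\mu_k[t^n]\lesssim n^{-p/2}(1+k/\sqrt n)^{-2p}$. There is a constant $C$ such that $\mu_k[t^n]\gtrsim n^{-p/2}$ whenever $n\ge C\bar k^2$.
\end{lemma}

\begin{proof}
(i) The spherical Laplacian acts on zonal functions as $\Delta=(1-u^2)\partial_u^2-pu\,\partial_u$. By induction on $j$, we have $\Delta^jg=\sum_{i\le2j}\pi_{ij}\,g^{(i)}$ with polynomials $\pi_{ij}$ divisible by $(1-u)^{(i-j)_+}$. Hence $\|\Delta^jg\|_{L^1}\lesssim r^{p-2j}$ for $j\le p$. Now use $(k(k+p-1))^j|\mu_k[g]|\le\|\Delta^jg\|_{L^1}$ with $j=0$ and $j=p$.

(ii) The kernel $t^n$ is positive semidefinite. Since $b_0<1$, we have $|t|\le e^{-c(1-u)}$, so (i) applies with $r=n^{-1/2}$. Markov's inequality for polynomials gives $|1-P_k(u)|\le k^2(1-u)$. For $n$ larger than a constant, it follows that
\[
\mu_k[t^n]\ge\int t^n\,\del x'-k^2\int|t|^n(1-u)\,\del x'\ge c\,n^{-p/2}-C'k^2n^{-p/2-1}.\qedhere
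\]
\end{proof}

\subsection{The spectrum}

Since $1-\rho_{l+1}=\frac{2\sigma_w^2}{\pi q_{l+1}}\arccos\rho_l\asymp(1-\rho_l)^{1/2}$, and every $\rho_l$ is bounded away from $-1$, we have
\begin{equation}\label{eq:sl}
s_l(x,x')\asymp(1-\rho_l)^{1/2}\asymp|x-x'|^{2^{1-l}} .
\end{equation}
Let $\chi(\omega)=\frac12\int\phi(z)\cos(\omega z)\,\del z$. This function is bounded and continuous, and $\chi(0)=1$. By Parseval's identity, for $v>0$,
\begin{equation}\label{eq:psi}
\psi(v):=\E\phi(vZ)=\frac1\pi\int\chi(\omega)e^{-\omega^2v^2/2}\,\del\omega,\qquad \E\tilde\sigma(s_lZ)=m\,\psi(\beta s_l).
\end{equation}

For the rest of this appendix, $\phi$ is regular. Put
\[
\ell=\beta^{-1/a},\qquad\gamma=\nu a\le1,\qquad r_l=r^{2^{1-l}},\qquad \alpha_j=\sum_{l=j}^{L-1}2^{1-l}\quad(j<L).
\]
Then $r_{L-1}=r^a$ and $\alpha_j\le\alpha_1=\alpha$. For $0<r\le1$ define $w=\sum_{j=1}^Lw_j$, where
\[
w_L(r)=r^a,\qquad
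w_j(r)=m^{L-j}\min\{1,(r/\ell)^\gamma\}\prod_{l=j}^{L-1}\min\Big\{1,\frac1{\beta r_l}\Big\}\quad(j<L).
\]
The following properties are read off from the definition. The first two also hold for each $w_j$.
\begin{align}
&(r/r')^{\gamma}\le w(r)/w(r')\le(r'/r)^{\alpha}&&\text{for }r\le r'\le1,\label{eq:w1}\\
&w(r)\le(r/r')^a\,w(r')&&\text{for }r\le r'\le\ell,\label{eq:w2}\\
&w(\ell)\asymp D,\qquad w(r)\lesssim r^a+D\,r^{-a}/\beta,&&w(1)\asymp\max\{1,A\}^{L-1}.\label{eq:w3}
\end{align}
If $r$ runs through a geometric sequence of ratio $1/2$ in $(0,1]$, then
\begin{equation}\label{eq:sum}
\sum_rw_j(r)\,r^p(1+kr)^{-2p}\lesssim\bar k^{-p}w_j(1/\bar k).
\end{equation}
To see this, split the sum at $r=1/\bar k$ and use \eqref{eq:w1} with $\alpha,\gamma<p$.

\begin{lemma}[Spectrum]\label{lem:spec}
Uniformly in $k\ge0$ and $m,\beta\ge1$,
\[
\mu_k[I_j]\asymp\bar k^{-p}w_j(1/\bar k),\qquad\mu_k\asymp\bar k^{-p}w(1/\bar k).
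\]
Moreover, $\mu_k[\Theta^{[j]}]\asymp\bar k^{\alpha_j-p}$ for $j<L$, and $\mu_k[\Theta^{[L]}]\asymp\bar k^{-a-p}$.
\end{lemma}

\begin{proof}
\emph{A positive power series.} The function $\arcsin$ has nonnegative Taylor coefficients, so each $\rho_l$ is a power series in $t$ with nonnegative coefficients. Since $\chi\ge0$ and $s_l^2=q_l(1-\rho_l^2)$, the same is true of $\psi(\beta s_l)$ by \eqref{eq:psi}. Hence $I_j=\sum_{n\ge0}e_nt^n$ with $e_n\ge0$ and $\sum e_n<\infty$.

\emph{Its derivative.} Let $t=1-r^2$ with $0<r\le1/2$, and let $\mathcal D=r^2\,\del/\del t$. Induction on $l$ gives
\[
\rho_l\asymp1,\qquad\mathcal D\rho_l\asymp r_l^2,\qquad-\mathcal Ds_l\asymp s_l\asymp r_l .
\]
We also have
\[
\psi(v)\asymp\min\{1,1/v\},\qquad-v\psi'(v)\asymp\min\{v^\nu,1/v\}.
\]
Indeed, both functions are positive and continuous by \eqref{eq:psi}, and their behavior at infinity follows by substituting $\omega/v$ for $\omega$. At zero, apply dominated convergence to $-v\psi'(v)=-\E[vZ\phi'(vZ)]$, using $|\phi'(z)|\lesssim|z|^{\nu-1}$.

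Consequently $\mathcal D\log\psi(\beta s_l)\asymp\min\{1,\beta r_l\}^\nu$. For $j<L$, the quantity $\mathcal D\log I_j$ is the sum of these positive terms and of $\mathcal D\log\Sigma^{(j)}\asymp r_j^2$. The term $l=L-1$ dominates, and it is of order $\min\{1,(r/\ell)^\gamma\}$. Also $\mathcal DI_L\asymp r_L^2=r^a$. For all $j\le L$ we obtain
\begin{equation}\label{eq:tauber}
\mathcal DI_j=\sum_ne_n\,nr^2(1-r^2)^{n-1}\asymp w_j(r).
\end{equation}

\emph{Upper bound.} For dyadic $r'\le1$, let $e(r')$ be the sum of the $e_n$ with $1\le nr'^2<4$. Equation \eqref{eq:tauber} at $r=r'/2$ gives $e(r')\lesssim w_j(r')$. Evaluating $I_j$ at $t=3/4$ gives $e_0\lesssim w_j(1)$. The upper bound on $\mu_k[I_j]$ now follows from Lemma~\ref{lem:zonal}(ii) and \eqref{eq:sum}.

\emph{Lower bound.} Let $B>1$. By \eqref{eq:w1}, the blocks with $r'\ge Br$ contribute at most $CB^{\gamma-2}w_j(r)$ to \eqref{eq:tauber}. The blocks with $r'\le r/B$ contribute at most
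\[
Cw_j(r)\sum_{r'\le r/B}(r/r')^{\alpha+2}e^{-(r/r')^2}\lesssim w_j(r)/B .
\]
For a large constant $B$ we therefore have $\sum_{r/B<r'<Br}e(r')\gtrsim w_j(r)$. Take $r=c/\bar k$ with a small constant $c$. By Lemma~\ref{lem:zonal}(ii), every $n$ in these blocks satisfies $\mu_k[t^n]\gtrsim\bar k^{-p}$. All other terms are nonnegative, so the lower bound follows.

\emph{The singular kernel.} Fix one regular shape and let $m=\beta\to\infty$. For $j<L$ we have $I_j\to\Theta^{[j]}$ off the diagonal, with the integrable majorant $C|x-x'|^{-\alpha_j}$, and $w_j(r)\to r^{-\alpha_j}$. Finally, $\Theta^{[L]}=I_L$.
\end{proof}

\subsection{A nearest-neighbor bound for the Gram matrix}

For any finite set $\X$ of distinct points, put $\delta_i=\min\{\ell,\min_{j\ne i}|x_i-x_j|\}$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $I$.

\begin{lemma}\label{lem:screen}
There are a constant $c>0$ and a continuous zonal kernel $S$ with $0\le\mu_k[S]\le\mu_k$ and $\mu_k[S]\lesssim D\ell^p$ such that, for every $\X$,
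\[
K\succeq S(\X,\X)\succeq\Gamma:=c\,\diag\big(w(\delta_i)\big).
\]
Moreover, $v_i:=1/(K^{-1})_{ii}$ satisfies $v_i\le D$ and $v_i\asymp w(\delta_i)$. In particular, $\diag(v_i)\preceq CK$.
\end{lemma}

\begin{proof}
Fix a smooth function $g$ supported in $(-1/4,1/4)$ with $g(0)=1$. Put $g_r(x,x')=g(|x-x'|^2/r^2)$ and
\[
G_r(x,x')=\frac{\langle g_r(x,\cdot),g_r(x',\cdot)\rangle}{\|g_r(x,\cdot)\|^2}.
\]
This kernel is positive semidefinite, equals one on the diagonal, and vanishes for $|x-x'|\ge r$. The denominator is of order $r^p$, so Lemma~\ref{lem:zonal}(i) gives $\mu_k[G_r]\lesssim r^p(1+kr)^{-2p}$. Define
\[
S=c_1\sum_{r\in\{\ell,\ell/2,\ell/4,\dots\}}w(r)\,G_r .
\]
By \eqref{eq:w2}, the series converges uniformly and $\mu_k[S]\lesssim D\ell^p$. By \eqref{eq:sum} and Lemma~\ref{lem:spec}, $\mu_k[S]\le\mu_k$ for a small constant $c_1$. Hence $K\succeq S(\X,\X)$.

If $\delta_i\ge r$, row $i$ of $G_r(\X,\X)$ is the $i$-th unit vector. This matrix is therefore the direct sum of an identity block and a positive semidefinite block, so $G_r(\X,\X)\succeq\diag(\mathbf 1\{\delta_i\ge r\})$. For each $i$, some scale $r$ lies in $(\delta_i/2,\delta_i]$, and $w(r)\ge w(\delta_i)/2$ there. This proves $S(\X,\X)\succeq\Gamma$ with $c=c_1/2$. Inverting gives $v_i\ge c\,w(\delta_i)$.

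The number $v_i$ is the squared distance in $\mathcal H$ from $I(\cdot,x_i)$ to the span of the other $I(\cdot,x_j)$. Thus $v_i\le D$, which gives $v_i\lesssim w(\delta_i)$ if $\delta_i\ge\ell/2$. Otherwise let $x_j$ be the nearest neighbor of $x_i$. Then $t(x_i,x_j)\ge1-\delta_i^2$, and \eqref{eq:tauber} and \eqref{eq:w2} give
\[
v_i\le2\big(D-I(x_i,x_j)\big)\lesssim\int_0^{\delta_i}w(r)\frac{\del r}{r}\lesssim w(\delta_i).\qedhere
\]
\end{proof}

\section{The test error for regular shapes}\label{app:risk}

Let $\Pi u=I(\cdot,\X)K^{-1}u(\X)$. Then $R_d=\mathsf B(f^*)+\tau^2\mathsf V$, where
\[
\mathsf B(u)=\E\|u-\Pi u\|^2,\qquad\mathsf V=\E\int|K^{-1}I(\X,x)|^2\,\del x .
\]
Note that $d\ell^p=d\beta^{-p/a}$. The hypothesis of Theorem~\ref{thm:risk}(i) says that $d\ell^p\le c_0$ for a small constant $c_0\le1$.

For at most $d+1$ independent inputs and $r\le\ell$, we have $\Prob(\delta_i<r\mid x_i)\lesssim dr^p$. Since $\gamma<p$, equation \eqref{eq:w1} gives, for $r_0\le\ell$,
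\begin{equation}\label{eq:close}
\E\Big[\frac{w(r_0)}{w(\delta_i)}\mathbf 1\{\delta_i<r_0\}\ \Big|\ x_i\Big]\lesssim dr_0^p .
\end{equation}
The function $w$ increases on $(0,\ell]$. Hence, with $r_0=\min\{\ell,d^{-1/p}\}$ and for all $u\in L^2$,
\begin{equation}\label{eq:quad}
\E\,u(\X)^\top K^{-1}u(\X)\le\E\,u(\X)^\top\Gamma^{-1}u(\X)\lesssim\frac{d\,\|u\|^2}{w(r_0)} .
\end{equation}
If $d\ell^p\le1$, the right-hand side is of order $\|u\|^2/\lambda$.

\subsection{Proof of Theorem~\ref{thm:risk}: upper bound}

In this subsection $d\ell^p\le1$, the sample $\X$ has $d+1$ points, and $Q=K^{-1}$. Given labels $y$, let $\hat f_{-i}$ interpolate all points except $x_i$. Block inversion gives the leave-one-out formula
\[
y_i-\hat f_{-i}(x_i)=v_i(Qy)_i .
\]
The point $x_i$ is an independent test point for $\hat f_{-i}$, and $\varrho\asymp1$. So for every $i$,
\[
\mathsf B(u)\asymp\E\big[v_i^2\,(Qu(\X))_i^2\big],\qquad\mathsf V\asymp\E\sum_{j\ne i}v_i^2Q_{ij}^2 .
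\]
Lemma~\ref{lem:screen} gives the deterministic bound
\begin{equation}\label{eq:loo}
\sum_iv_i^2(Qy)_i^2\le D\sum_iv_i(Qy)_i^2\lesssim D\,(Qy)^\top K(Qy)=D\,y^\top Qy .
\end{equation}

\paragraph{Bias.}
Equations \eqref{eq:loo} and \eqref{eq:quad} show that $\mathsf B(u)\lesssim\|u\|^2$ for all $u\in L^2$.

Next let $u=\T g$. Put $d'=\lfloor(d+1)/2\rfloor$ and
\[
u'=\frac1{d'}\sum_{i\le d'}\frac{g(x_i)}{\varrho(x_i)}I(\cdot,x_i).
\]
This is an average of independent elements of $\mathcal H$ with mean $u$, so $\E\|u-u'\|_{\mathcal H}^2\lesssim D\|g\|^2/d$. For $i>d'$, interpolation without $x_i$ reproduces $u'$ exactly. Hence $u$ and $u-u'$ have the same leave-one-out residual at these indices. Apply \eqref{eq:loo} to $y=(u-u')(\X)$, for which $y^\top Qy\le\|u-u'\|_{\mathcal H}^2$, and keep only the terms $i>d'$. This gives $\mathsf B(\T g)\lesssim\lambda^2\|g\|^2$.

With $g=(\T+\lambda)^{-1}f^*$ we have $f^*=\T g+\lambda g$. The two bounds yield $\mathsf B(f^*)\lesssim\|\lambda g\|^2$.

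\paragraph{Variance.}
We bound $\sum_{i\neq j}v_i^2Q_{ij}^2$, summed over both indices. Let $\mathcal C=\{i:\delta_i<\ell\}$ be the clustered points, and let $G$ be the remaining ones.

For $j\in\mathcal C$, apply \eqref{eq:loo} to the $j$-th unit vector. This gives $\sum_iv_i^2Q_{ij}^2\lesssim D/v_j\lesssim w(\ell)/w(\delta_j)$. By \eqref{eq:close}, these columns contribute at most $Cd^2\ell^p$ in expectation. If $i\in\mathcal C$ and $j\in G$, then $v_i\le D\lesssim v_j$. Thus $v_i^2Q_{ij}^2\lesssim v_j^2Q_{ji}^2$, which is a term that we have just counted.

It remains to bound the off-diagonal part of $DQ_G$, where $Q_G$ is the block of $Q$ on $G$. Split $I=I_{\rm lo}+I_{\rm hi}$, where $I_{\rm lo}$ contains the degrees with $\mu_k>\lambda$. The kernel $I_{\rm lo}$ has rank at most $4\Neff$. The matrix $Q_G^{-1}$ is a Schur complement, and it differs from the block of $K$ on $G$ by a matrix of rank at most $|\mathcal C|$. Therefore
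\[
Q_G^{-1}=z_0\Id+U+E .
\]
Here $z_0=I_{\rm hi}(x,x)$, the matrix $U$ is symmetric with rank at most $4\Neff+|\mathcal C|$, and $E$ is the off-diagonal part of the Gram matrix of $I_{\rm hi}$ on $G$. Bounding $E$ by the sum over all pairs of points gives
\[
\E\|E\|_F^2\lesssim d^2\sum_{\mu_k\le\lambda}N_k\mu_k^2\lesssim D^2\Neff .
\]
Since $Q\preceq\Gamma^{-1}$, we have $Q_G^{-1}\succeq c'D\,\Id$. Thus $DQ_G=\varphi(Q_G^{-1})$ for $\varphi(z)=D/\max\{z,c'D\}$. The function $\varphi$ is bounded by a constant and has Lipschitz constant $O(1/D)$. A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm. Hence
\begin{align*}
\|DQ_G-\varphi(z_0)\Id\|_F^2&\lesssim\|E\|_F^2/D^2+\|\varphi(z_0\Id+U)-\varphi(z_0)\Id\|_F^2\\
&\lesssim\|E\|_F^2/D^2+\Neff+|\mathcal C| .
\end{align*}
As $\E|\mathcal C|\lesssim d^2\ell^p$, we conclude that $\mathsf V\lesssim\Neff/d+d\ell^p$.

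Finally, there are of order $\ell^{-p}$ harmonics with $1\le\bar k\ell\le2$, and each has $\mu_k/\lambda\asymp d\ell^p\le1$. So $\Neff\gtrsim d^2\ell^p$, and $\mathsf V\lesssim\Neff/d$. \qed

\subsection{Proof of Theorem~\ref{thm:risk}: lower bounds}

The sample has $d$ points again. By \eqref{eq:quad}, the formula
\[
\langle u,\Mop u'\rangle=\E\,u(\X)^\top K^{-1}u'(\X)
\]
defines a bounded positive operator $\Mop$ on $L^2$. It satisfies $\E\,\Pi u=\T\Mop u$. We bound $\Mop$ from both sides using
\begin{equation}\label{eq:dual}
u(\X)^\top K^{-1}u(\X)=\max_{z\in\R^d}\big\{2z^\top u(\X)-z^\top Kz\big\}.
\end{equation}
The choice $z_i=g(x_i)/(d\varrho(x_i))$ gives $\langle u,\Mop u\rangle\ge2\langle g,u\rangle-\langle g,(\T+C\lambda)g\rangle$ for all $g$. Hence
\begin{equation}\label{eq:Mlow}
\Mop\succeq(\T+C\lambda)^{-1}.
\end{equation}

\paragraph{Bias.}
Let $d\ell^p\le c_0\le1$. By \eqref{eq:quad}, we have $\E\,g(\X)^\top\Gamma^{-1}g(\X)\le\|g\|^2/\lambda'$ with $\lambda'=c'\lambda$, where $c'$ does not depend on $c_0$. Let $\T'$ and $K'$ be the operator and the Gram matrix of the positive semidefinite kernel $I-S$. Then $K\succeq K'+\Gamma$.

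Write $u=\T'g+\lambda'g$ with $g=(\T'+\lambda')^{-1}u$. The expression in \eqref{eq:dual} is at most
\[
\big[2z^\top(\T'g)(\X)-z^\top K'z\big]+\big[2\lambda'z^\top g(\X)-z^\top\Gamma z\big]
\le\langle g,\T'g\rangle+\lambda'^2g(\X)^\top\Gamma^{-1}g(\X).
\]
For the first bracket we completed the square in the reproducing kernel Hilbert space of $I-S$. Taking expectations gives $\Mop\preceq(\T'+\lambda')^{-1}$. Moreover, $\|\T-\T'\|\lesssim D\ell^p\lesssim c_0\lambda$. We fix $c_0$ so small that this norm is at most $\lambda'/2$. Together with \eqref{eq:Mlow}, we obtain
\[
\Mop^{-1}=\T+\mathcal W\qquad\text{with}\qquad \tfrac12c'\lambda\preceq\mathcal W\preceq C\lambda .
\]
Put $g=\Mop f^*$. Then $f^*-\E\,\Pi f^*=\mathcal Wg$, so Jensen's inequality gives $\mathsf B(f^*)\gtrsim\lambda^2\|g\|^2$. On the other hand,
\[
\|(\T+\lambda)^{-1}f^*\|=\|(\T+\lambda)^{-1}(\T+\mathcal W)g\|\lesssim\|g\| .
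\]
This proves the lower bound on the bias in (i).

\paragraph{Variance.}
Let $Y$ run through an orthonormal basis of spherical harmonics, let $k$ be its degree, and put $z_Y=\mu_k\langle Y,\Mop Y\rangle$. Parseval's identity gives $\mathsf V=\sum_Y\E|\mu_kK^{-1}Y(\X)|^2$. Since $\E|Y(\X)|^2\lesssim d$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:Vlow}
\mathsf V\gtrsim\frac1d\sum_Yz_Y^2 .
\end{equation}
By \eqref{eq:Mlow}, $z_Y\gtrsim\mu_k/(\mu_k+\lambda)$. So $\mathsf V\gtrsim\Neff/d$, which completes (i).

For (ii), note that $\sum_Yz_Y=\E\tr(K^{-1}K)=d$. Let $r_0=\min\{\ell,d^{-1/p}\}$. By \eqref{eq:quad}, Lemma~\ref{lem:spec}, and \eqref{eq:w2},
\[
\sum_{Y:\ \bar k>B/r_0}z_Y\lesssim\frac d{w(r_0)}\sum_{\bar k>B/r_0}\frac{w(1/\bar k)}{\bar k}\lesssim dB^{-a}.
\]
For a large constant $B$, this is at most $d/2$. The remaining $O(r_0^{-p})$ numbers $z_Y$ then sum to at least $d/2$. By \eqref{eq:Vlow} and Cauchy--Schwarz, $\mathsf V\gtrsim dr_0^p=\min\{1,d\ell^p\}$. \qed

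\subsection{Proofs of Corollary~\ref{cor:cons} and Theorem~\ref{thm:rates}}

Lemma~\ref{lem:spec} and \eqref{eq:w3} give $\mu_k/\lambda\lesssim(d/m^{L-1})\bar k^{-p-a}+(d/\beta)\bar k^{-p+a}$. Both $p+a$ and $p-a$ exceed $p/2$. Summing $N_k\min\{1,\mu_k^2/\lambda^2\}$ therefore yields
\begin{equation}\label{eq:N}
\Neff\lesssim\Big(\frac d{m^{L-1}}\Big)^{p/(p+a)}+\Big(\frac d\beta\Big)^{p/(p-a)} .
\end{equation}
Put $\epsilon=\lambda/w(1)\asymp\min\{m,\beta\}^{L-1}/d$. By \eqref{eq:w1},
\begin{equation}\label{eq:eps}
\epsilon\lesssim\lambda/\mu_k\lesssim\epsilon\,\bar k^{p+\gamma}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:cons}]
The first condition in \eqref{eq:window} is necessary by Theorem~\ref{thm:risk}(ii). Assume that it holds. Then Theorem~\ref{thm:risk}(i) applies for large $d$, and \eqref{eq:N} gives
\[
\Neff/d\lesssim d^{-a/(p+a)}+(d\ell^p)^{a/(p-a)}\to0 .
\]
The bias is of order $\sum_k(\lambda/(\mu_k+\lambda))^2\|f_k^*\|^2$. By \eqref{eq:eps} and dominated convergence, it tends to zero if and only if $\epsilon\to0$.
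\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
(i) Let $k_*=d^{1/(2s+p)}$, so that $\beta\ge k_*^{2s+a}$. Then $d\ell^p\le k_*^{2s(1-p/a)}\to0$, and Theorem~\ref{thm:risk}(i) applies. Equation \eqref{eq:N} gives $\Neff/d\lesssim k_*^p/d=k_*^{-2s}$.

Let $\bar k\le k_*$. If $2s\ge a$, the term $w_L$ alone gives $\mu_k/\lambda\gtrsim(k_*/\bar k)^{p+a}$. If $2s<a$, then $m=1$ and $w_{L-1}(1/\bar k)=\bar k^a/\beta$, which gives $\mu_k/\lambda\gtrsim(k_*/\bar k)^{p-a}$. In both cases the exponent is at least $s$. Hence $\lambda/(\mu_k+\lambda)\lesssim(\bar k/k_*)^s$, and this bound is trivial for $\bar k>k_*$. The bias is therefore $O(k_*^{-2s}\|f^*\|_{H^s}^2)$.

(ii) If $d\ell^p>c_0$, then $R_d\gtrsim\tau^2$. Otherwise Theorem~\ref{thm:risk}(i) and \eqref{eq:eps} show that the bias is at least of order $\min\{1,\epsilon\}^2\|f^*\|^2$. We may thus assume $\epsilon<1$. For $r\ge\ell$, the definition of $w$ gives $w(r)\ge r^aw(1)$. So $\mu_k\gtrsim\lambda$ whenever $\bar k\le\min\{\epsilon^{-1/s_*},1/\ell\}$. Since $\ell^{-p}\ge d$, it follows that $\Neff\gtrsim\min\{\epsilon^{-p/s_*},d\}$. The claim follows from
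\[
\epsilon^2+\min\{\epsilon^{-p/s_*}/d,\,1\}\ge d^{-2s_*/(2s_*+p)} .\qedhere
\]
\end{proof}

\section{Equivalence to ridge regression for arbitrary shapes}\label{app:ridge}

We prove Theorem~\ref{thm:ridge}. Write $D_0=d\lambda\asymp m^{L-1}$ and $\vartheta_k=\mu_k[\Theta_A]$. For matrices, $o_\Prob$ refers to the operator norm. We use the following form of the matrix Bernstein inequality \citep[Section 1.6]{tropp}. If $z_1,\dots,z_d\in\R^J$ are independent and identically distributed with $|z_i|^2\le b$ and $\E z_iz_i^\top=V$, then
\begin{equation}\label{eq:bern}
\E\Big\|\sum_iz_iz_i^\top-dV\Big\|\lesssim\sqrt{d\,\|V\|\,b\log2J}+b\log2J .
\end{equation}

\paragraph{Step 1: the relevant frequencies.}
By Lemma~\ref{lem:spec}, $\vartheta_k\asymp\bar k^{-p}(\bar k^{-a}+\sum_{j<L}A^{L-j}\bar k^{\alpha_j})$. In particular, for $k\le k'$,
\begin{equation}\label{eq:theta}
(\bar k/\bar k')^{p+a}\lesssim\vartheta_{k'}/\vartheta_k\lesssim(\bar k/\bar k')^{p-\alpha},\qquad\sum_{k'>k}N_{k'}\vartheta_{k'}^2\lesssim\bar k^p\vartheta_k^2 .
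\end{equation}
The last bound uses $p>2\alpha$. Let $k_1=\lceil d^{2/p}\rceil$. We have $A^{L-j}\lesssim D_0\beta^{-(L-j)}$ and $\alpha_j/(L-j)\le\alpha/(L-1)$. Since $\xi>2\alpha/(p(L-1))$, there is $\epsilon>0$ with
\begin{equation}\label{eq:small}
\sum_{j<L}A^{L-j}k_1^{\alpha_j}\lesssim D_0d^{-\epsilon}.
\end{equation}
Thus $\vartheta_k/\lambda\lesssim d\bar k^{-p}(\bar k^{-a}+d^{-\epsilon})$ for $k\le k_1$. Also $\vartheta_0/\lambda\asymp d/\min\{m,\beta\}^{L-1}\to\infty$. Let $k_*$ be the least $k$ with $\vartheta_k\le\lambda$. After decreasing $\epsilon$, we obtain for large $d$
\begin{equation}\label{eq:kstar}
\vartheta_{k_*}\asymp\lambda,\qquad1\le k_*^p\le d^{1-\epsilon},\qquad\tr F^2\asymp k_*^p .
\end{equation}

\paragraph{Step 2: comparison of eigenvalues.}
For $j<L$ and $x\ne x'$, equation \eqref{eq:psi} gives
\[
I_j=A^{L-j}\int_{\R^{L-j}}\prod_{l=j}^{L-1}\chi(\omega_l/\beta)\;G_{j,\omega}\,\del\omega,\qquad
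G_{j,\omega}=\Sigma^{(j)}\prod_{l=j}^{L-1}\frac{\kappa_l}\pi e^{-\omega_l^2s_l^2/2},
\]
while $\Theta^{[j]}=\int G_{j,\omega}\,\del\omega$. By \eqref{eq:sl}, these integrals converge absolutely in $L^1$. Each $G_{j,\omega}$ is positive semidefinite, and $\chi$ is bounded. Hence
\begin{equation}\label{eq:dom}
|\mu_k[I_j]|\lesssim A^{L-j}\mu_k[\Theta^{[j]}],\qquad|\mu_k|\lesssim\vartheta_k .
\end{equation}
On the set $|\omega|_\infty\le\delta\beta$, the product of the $\chi(\omega_l/\beta)$ tends to one uniformly as $\delta\to0$. By \eqref{eq:sl}, the complement contributes to any eigenvalue at most a constant times
\[
A^{L-j}\int_0^\infty r^{p-1-\alpha_j}\exp\big(-c\delta^2\beta^2r^{2^{2-j}}\big)\,\del r
\le C_\delta\,D_0\,\beta^{-(L-j)-2^{j-1}(p-\alpha_j)} .
\]
We have $L-j+2^{j-1}(p-\alpha_j)\ge L-1+p-\alpha$. By the second condition on $\xi$, this contribution is $o(\lambda)$ for fixed $\delta$. Therefore $|\mu_k-\vartheta_k|=o(\vartheta_k+\lambda)$, uniformly in $k$.

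By \eqref{eq:theta} and \eqref{eq:kstar}, we can now choose $k_0$ with $k_0/k_*\to\infty$ so slowly that
\[
\max_{k\le k_0}|\mu_k/\vartheta_k-1|\to0,\qquad k_0^p\log d=o(d).
\]
Equation \eqref{eq:theta} then also gives
\begin{equation}\label{eq:tail}
\sup_{k>k_0}\vartheta_k=o(\lambda),\qquad\sum_{k>k_0}N_k\vartheta_k^2=o(\lambda^2\tr F^2).
\end{equation}

\paragraph{Step 3: the Gram matrix.}
Let $\Phi$ and $\Psi$ be the matrices of values at $\X$ of the orthonormal harmonics with $k\le k_0$ and with $k_0<k\le k_1$. Let $\Lambda$ and $\Lambda'$ be the corresponding diagonal matrices of eigenvalues $\mu_k$. Then $\Lambda\succ0$ for large $d$, and
\[
K=\Phi\Lambda\Phi^\top+\Psi\Lambda'\Psi^\top+E+\Big(D-\sum_{k\le k_1}N_k\mu_k\Big)\Id .
\]
Here $E$ has zero diagonal, and its other entries are the values of the part of $I$ of degree above $k_1$. We treat the last three terms.

First, $\sum_{k\le k_1}N_k\mu_k[I_L]\to q_L$. By \eqref{eq:dom} and \eqref{eq:small}, the other $I_j$ contribute $O(D_0d^{-\epsilon})$ to the sum. The coefficient of $\Id$ is thus $(1+o(1))D_0$.

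Second, by \eqref{eq:theta} and \eqref{eq:small},
\begin{equation}\label{eq:E}
\E\|E\|_F^2\le d^2\sum_{k>k_1}N_k\mu_k^2\lesssim(k_1^p\vartheta_{k_1})^2=o(D_0^2).
\end{equation}

Third, the rows of $\Psi|\Lambda'|^{1/2}$ have a second-moment matrix of norm $o(\lambda)$. Their squared length is
\[
\sum_{k_0<k\le k_1}N_k|\mu_k|\lesssim k_*^{-a}+D_0d^{-\epsilon}\lesssim D_0d^{-\epsilon},
\]
where we used $k_*^{-a}\lesssim k_*^p\vartheta_{k_*}$ and \eqref{eq:kstar}. So \eqref{eq:bern} gives $\Psi|\Lambda'|\Psi^\top=o_\Prob(D_0)$, and hence $\Psi\Lambda'\Psi^\top=o_\Prob(D_0)$.

Applying \eqref{eq:bern} also to the rows of $\Phi$, we conclude that
\begin{equation}\label{eq:K}
K=\Phi\Lambda\Phi^\top+D_0\Omega^{-1},\qquad\Omega=\Id+o_\Prob(1),\qquad\Phi^\top\Phi/d=\Id+o_\Prob(1).
\end{equation}
In particular, $K\succeq\frac12D_0\Id$ with probability tending to one.

Let $H\colon\R^d\to L^2$ map $z$ to the part of $\sum_iz_iI(\cdot,x_i)$ of degree above $k_0$. By \eqref{eq:tail} and \eqref{eq:E},
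\begin{equation}\label{eq:H}
\|H\|_F^2=o\Big(\frac{D_0^2\tr F^2}d\Big),\qquad
\|H\|^2\le\|\Lambda'\|\,\big\|\Psi|\Lambda'|\Psi^\top\big\|+d\sum_{k>k_1}N_k\mu_k^2=o_\Prob\Big(\frac{D_0^2}d\Big).
\end{equation}

\paragraph{Step 4: the interpolant.}
For labels $y$, let $z=K^{-1}y$. The interpolant has high-degree part $Hz$ and low-degree coefficients $\hat u=\Lambda\Phi^\top z$. By \eqref{eq:K},
\[
D_0z=\Omega(y-\Phi\hat u),\qquad\hat u=P\,\Phi^\top\Omega\,y/d,
\]
where $P=(\lambda\Lambda^{-1}+\hat C)^{-1}$ and $\hat C=\Phi^\top\Omega\Phi/d=\Id+o_\Prob(1)$. Let $F_0=(\lambda\Lambda^{-1}+\Id)^{-1}$. Since $\|P\|\le1+o_\Prob(1)$, the resolvent identity gives
\[
P=F_0+P(\Id-\hat C)F_0=(\Id+o_\Prob(1))F_0 .
\]
Let $F_{\rm lo}$ be the restriction of $F$ to the degrees $k\le k_0$. By the choice of $k_0$,
\begin{equation}\label{eq:P}
P=(\Id+o_\Prob(1))F_{\rm lo},\qquad P\lambda\Lambda^{-1}=(\Id+o_\Prob(1))(\Id-F_{\rm lo}).
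\end{equation}

\emph{Noise.} We compare the two linear maps that send the noise vector to its contributions to $\hat f$ and to $\tilde f$. On low degrees, \eqref{eq:K} and \eqref{eq:P} give
\[
\|P\Phi^\top\Omega/d-F_{\rm lo}\Phi^\top/d\|_F^2=o_\Prob(\tr F^2/d).
\]
On high degrees, the first map is $HK^{-1}$, and $\|HK^{-1}\|_F^2=o_\Prob(\tr F^2/d)$ by \eqref{eq:H}. The second map has squared Frobenius norm at most $\sum_{k>k_0}N_k\vartheta_k^2/(d\lambda^2)=o(\tr F^2/d)$ by \eqref{eq:tail}. The noise therefore contributes $o_\Prob(\tilde R_d)$ to $\E[\|\hat f-\tilde f\|^2\mid\X]$.

\emph{Signal.} Let $g=f^*-Ff^*$, with low-degree coefficients $g_{\rm lo}$ and high-degree part $g_{\rm hi}$. Write $y=f^*(\X)=\Phi u+f_{\rm hi}(\X)$. By \eqref{eq:tail}, $\|f_{\rm hi}-g_{\rm hi}\|=o(\|g\|)$, so $|f_{\rm hi}(\X)|=O_\Prob(\sqrt d\,\|g\|)$. Since $f_{\rm hi}$ is orthogonal to the low-degree harmonics,
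\[
\E|\Phi^\top f_{\rm hi}(\X)/d|^2\lesssim k_0^p\|f_{\rm hi}\|^2/d=o(\|g\|^2).
\]
With \eqref{eq:K} and \eqref{eq:P}, it follows that
\[
u-\hat u=P\lambda\Lambda^{-1}u-P\Phi^\top\Omega f_{\rm hi}(\X)/d=g_{\rm lo}+o_\Prob(\|g\|).
\]
Hence $D_0|z|=O_\Prob(\sqrt d\,\|g\|)$, and \eqref{eq:H} gives $\|Hz\|=o_\Prob(\|g\|)$. The interpolant of $f^*$ thus equals $f^*-g=Ff^*$ up to an $L^2$ error $o_\Prob(\|g\|)$, and $\|g\|^2\le\tilde R_d$.

This proves the first limit in Theorem~\ref{thm:ridge}. The second follows from the triangle inequality, because $\E[\|\tilde f-f^*\|^2\mid\X]=\tilde R_d$. \qed

\section{Sign networks of finite width}\label{app:finite}

We follow the layerwise induction of \citet{jacot} and \citet{eilers}, and replace differentiation by a count of sign changes. Consider the network truncated at layer $l$ and driven by arbitrary signals $u_{t,i}\in\R^{n_l}$,
\[
\theta_{t+1}=\theta_t+\sum_{i=1}^dJ^{(l)}(x_i;\theta_t)^\top u_{t,i}.
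\]
Write $h_t^{(l)}=h^{(l)}(\cdot\,;\theta_t)$ and $U_{t,i}=\sum_{t'<t}u_{t',i}$. Given the layers below $l$, the coordinates of $h_0^{(l)}$ are independent centered Gaussian processes. Let $\hat\Sigma^{(l)}$ be their covariance. Its diagonal is exactly $q_l$.

\begin{lemma}\label{lem:finite}
For every $l\le L$ there is $C_l$ such that for every integer $N\ge C_l$ there are widths $n_1,\dots,n_{l-1}\le N^{C_l}$ with the following property. Let $d,T,m,\beta,n_l\le N$ and $x_1,\dots,x_d\in\mathcal S^p$. Then, with probability at least $1-e^{-N}$:
\begin{enumerate}[label=(\alph*)]
\item $|\hat\Sigma^{(l)}-\Sigma^{(l)}|\le1/N$ on $\X\times\X$;
\item simultaneously for all signals with $|u_{t,i}|_\infty\le N$, all $t\le T$, and all $x\in\X$,
\[
\Big|h_t^{(l)}(x)-h_0^{(l)}(x)-\sum_iI^{(l)}(x,x_i)\,U_{t,i}\Big|_\infty\le\frac1N .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $l=1$ both statements hold with zero error. We pass from $l$ to $l+1$.

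Set $n=n_l=N^B$, where the integer $B$ is chosen at the end. Choose the lower widths by applying the induction hypothesis with $n$ in place of $N$. The symbol $O_*$ hides a factor $N^C$ whose exponent does not depend on $B$, and $N$ is large depending on $B$. Write $h_t=h_t^{(l)}$ and $W_t=W_t^{(l+1)}$.

With probability at least $1-2Nne^{-N^2/2}$, all entries of $W_0$ are at most $N$ in absolute value. We may therefore replace the larger entries by zero. The entries remain independent and symmetric, and they have variance $1-O(e^{-N})$.

Probabilities below are conditional on the layers below $l$, so that the neurons $j\le n$ of layer $l$, together with their outgoing weights, are independent and identically distributed. We use Bernstein's inequality in the following form. If $X_1,\dots,X_n$ are independent with $|X_j|\le2N$ and $\Prob(X_j\ne0)\le\pi_0$, then
\begin{equation}\label{eq:scalar}
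\sum_j(X_j-\E X_j)=O_*\big(\sqrt{n\pi_0}+1\big)\quad\text{with probability at least }1-2e^{-N^4}.
\end{equation}

\emph{Covariances.} The conditional mean of $\hat\Sigma^{(l+1)}$ is $\frac{2\sigma_w^2}\pi\arcsin(\hat\Sigma^{(l)}/q_l)+\sigma_b^2$, and $\arcsin$ is $\frac12$-H\"older. By the induction hypothesis and \eqref{eq:scalar}, $\hat\Sigma^{(l+1)}=\Sigma^{(l+1)}+O_*(n^{-1/2})$ on $\X\times\X$.

\emph{Small movements.} We have $W_{t+1}-W_t=\frac{\sigma_w}{\sqrt n}\sum_iu_{t,i}\sign(h_t(x_i))^\top$. So the entries of $W_t-W_0$ are $O_*(n^{-1/2})$. The first $l$ layers are driven by the signals
\[
u'_{t,i}=\frac{\sigma_w}{\sqrt n}\,\tilde\sigma(h_t(x_i))\odot W_t^\top u_{t,i},
\]
whose entries are $O_*(n^{-1/2})$. The induction hypothesis holds for all bounded signals at once, so it applies to these. Entrywise, it gives
\begin{equation}\label{eq:move}
h_t(x)-h_0(x)=\sum_{t'<t}\sum_iI^{(l)}(x,x_i)\,u'_{t',i}+O(1/n).
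\end{equation}
In particular, every entry moves by at most a deterministic amount $\delta=O_*(n^{-1/2})$.

The output satisfies the exact identity
\begin{align}
h_t^{(l+1)}(x)-h_0^{(l+1)}(x)={}&\sum_{t'<t}\sum_i\Big[\frac{\sigma_w^2}n\big\langle\sign h_{t'}(x_i),\sign h_t(x)\big\rangle+\sigma_b^2\Big]u_{t',i}\notag\\
&+\frac{\sigma_w}{\sqrt n}W_0\big(\sign h_t(x)-\sign h_0(x)\big).\label{eq:split}
\end{align}
By \eqref{eq:scalar}, only $O_*(\sqrt n)$ neurons have $|h_{0,j}(x_i)|\le\delta$ for some $i$, and no other neuron changes sign. The first term of \eqref{eq:split} is therefore $\sum_i\Sigma^{(l+1)}(x,x_i)U_{t,i}+O_*(n^{-1/2})$.

\emph{Counting sign changes.} Fix $x\in\X$ and an output coordinate $k$, and put $g_j=h_{0,j}(x)$. Gaussian regression gives
\[
h_{0,j}(x_i)=\frac{\hat\Sigma^{(l)}(x,x_i)}{q_l}\,g_j+\zeta_{ji},
\]
where $(\zeta_{ji})_i$ is centered Gaussian and independent of $g_j$. By the induction hypothesis (a), $\zeta_{ji}$ has standard deviation $s_l(x,x_i)+O(n^{-1/2})$.

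Let $U=(U_i)_{i\le d}$ range over the arrays with entries in $n^{-1}\mathbb Z\cap[-N^2,N^2]$. There are at most $(2N^2n+1)^{N^2}\le e^{N^3}$ of them. Define
\[
V_j(U)=\frac{\sigma_w}{\sqrt n}\sum_iI^{(l)}(x,x_i)\,\tilde\sigma(\zeta_{ji})\,(W_0^\top U_i)_j .
\]
This variable is independent of $g_j$. After enlarging $\delta$, it is bounded by $\delta$.

Call $j$ exceptional if $|g_j|\le\delta$ and some $\zeta_{ji}$ lies within $2\delta$ of a jump of $\tilde\sigma$. The jumps are at distance at least $c/N$ from zero, which is much larger than $\delta$ for large $B$. A centered Gaussian has density at most $1/|z|$ at $z\neq0$. So $j$ is exceptional with probability $O_*(1/n)$.

Suppose that $|g_j|\le\delta$ and that $j$ is not exceptional. Then $|h_{t',j}(x_i)-\zeta_{ji}|\le2\delta$, and so $\tilde\sigma(h_{t',j}(x_i))=\tilde\sigma(\zeta_{ji})+O_*(n^{-1/2})$. If $U$ is the grid point nearest to $U_t$, equation \eqref{eq:move} gives
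\[
|h_{t,j}(x)-g_j-V_j(U)|\le\delta'
\]
for a deterministic $\delta'=O_*(1/n)$. If $|g_j|>\delta$, then $h_{t,j}(x)$ and $g_j+V_j(U)$ both have the sign of $g_j$. Consequently $\sign h_{t,j}(x)=\sign(g_j+V_j(U))$ unless $j$ is exceptional or $|g_j+V_j(U)|\le\delta'$.

For fixed $U$, these two events have probability $O_*(1/n)$. By \eqref{eq:scalar} and a union bound over $U$, they occur for only $O_*(1)$ neurons. Up to an error $O_*(n^{-1/2})$, coordinate $k$ of the second term of \eqref{eq:split} therefore equals $\frac{\sigma_w}{\sqrt n}\sum_jX_j(U)$, where
\[
X_j(U)=(W_0)_{kj}\big[\sign(g_j+V_j(U))-\sign g_j\big].
\]
We have $\Prob(X_j(U)\ne0)=O_*(n^{-1/2})$. By \eqref{eq:scalar} and another union bound, this normalized sum is within $O_*(n^{-1/4})$ of its mean for every $U$.

To compute the mean, use $\E[\sign(g_j+v)-\sign g_j]=\sqrt{2/(\pi q_l)}\,v+O(|v|^3)$ and the independence of $g_j$, $(\zeta_{ji})_i$, and $W_0$. The result is
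\[
\kappa_l\sum_iI^{(l)}(x,x_i)\,\E\tilde\sigma(\zeta_{ji})\,(U_i)_k+O_*(1/n).
\]
Away from its jump points, $\phi$ is the sum of a Lipschitz function and finitely many multiples of indicators $\mathbf 1_{|z|>z_0}$ with $z_0>0$. Hence $\psi(v)=\E\phi(vZ)$ is Lipschitz on $[0,\infty)$. It follows that $\E\tilde\sigma(\zeta_{ji})=\E\tilde\sigma(s_l(x,x_i)Z)+O_*(n^{-1/2})$.

\emph{Conclusion.} By the recursion for $I^{(l+1)}$, the two terms of \eqref{eq:split} sum to
\[
\sum_iI^{(l+1)}(x,x_i)U_{t,i}+O_*(n^{-1/4}).
\]
Choose $B$ so large that all errors are at most $1/N$. The total failure probability is at most $e^{-n}+2Nne^{-N^2/2}+N^Ce^{N^3-N^4}$, which is below $e^{-N}$ for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Apply Lemma~\ref{lem:finite} with $l=L$ and $N=M^{L+6}$. For large $M$ we have $\sup|I|\le M^L$, so $(\eta/M)\Id\preceq\eta K\preceq\Id$. Put $z=K^{-1}\Y$, so that $|z|\le M^2$.

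The signals of SGL are $u_t=\eta(\Y-f_t(\X))$. Suppose that those before time $t$ are bounded by $N$. Extending them by zero, the lemma gives $f_t(\X)=KU_t+e_t$ with $|e_t|\le M/N$. Hence
\[
U_{t+1}-z=(\Id-\eta K)(U_t-z)-\eta e_t,\qquad|U_t-z|\le M^2e^{-t\eta/M}+M^2/N .
\]
It follows that $|u_t|\le M^2+2\le N$, so the bound on the signals persists by induction. At time $T$ we have $T\eta/M=M$. For every $x\in\X$, this gives
\begin{equation}\label{eq:point}
|f_T(x)-\hat f(x)|\le1/N+M^{L+1}|U_T-z|\le M^{-2}.
\end{equation}
This proves the claim about the training error.

Any other point $x$ can be added to $\X$ with zero signal, which changes neither the widths nor the training. So \eqref{eq:point} holds for each fixed $x$ with probability at least $1-e^{-N}$. Let $\mathcal E$ be the event that the lemma holds for $\X$ and that all initial output weights are at most $N$ in absolute value. Then $\Prob(\mathcal E)\ge1-2e^{-N}$. On $\mathcal E$, the functions $f_T$ and $\hat f$ are bounded everywhere by a fixed power of $M$, because the hidden activations are $\pm1$. By Fubini's theorem,
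\[
\E\big[\|f_T-\hat f\|^2\mathbf 1_{\mathcal E}\big]\le M^{-4}+M^Ce^{-N}.
\]
Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
We have $m,\beta\le d$ and $|\Y|=O_\Prob(\sqrt d)$. With probability tending to one, all distances between inputs exceed $d^{-3/p}$. For a regular shape, Lemma~\ref{lem:screen} and $w(r)\ge r^a$ then give $K\succeq(c/d)\Id$. Apply Theorem~\ref{thm:finite} with $M=d^2$, together with Theorem~\ref{thm:rates}(i).

Now let $\beta=d$ under the additional assumptions. Applying Theorems~\ref{thm:ridge} and~\ref{thm:rates}(i) to one regular shape shows that $\tilde R_d=O(d^{-2s/(2s+p)})$. Since $\tilde R_d$ does not depend on the shape, Theorem~\ref{thm:ridge} gives $\|\hat f-f^*\|^2=O_\Prob(d^{-2s/(2s+p)})$ for every shape. It also gives $K\succeq c\,\Id$ with probability tending to one, so Theorem~\ref{thm:finite} applies as before.
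\end{proof}

\end{document}
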